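# Belief Propagation with Hard Constraints: Convergence without Smoothness or Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (BP) is used with continuous variables to rank items, count linear extensions and estimate volumes of polytopes. These models are log-concave, but their factors are discontinuous and have no curvature, so convergence conditions based on weak coupling or diagonal dominance do not apply. We study sum-product BP for boundedly supported models in which every factor is a log-concave function of a linear form in at most two variables. This class contains the uniform distribution on every full-dimensional polytope with two variables per inequality. First, we show that BP has exactly one log-concave fixed point, for every graph and all coefficients. Second, we prove that BP converges to it, under any totally asynchronous schedule, from every admissible initialization supported away from the ends of the variable ranges. Finally, we remove the support restriction when no cycle of constraints can lock variables at their extreme values. This covers all order polytopes, and it extends the uniqueness theorem of Gamarnik and Ramanan (2019) for the continuous hardcore model from regular trees to the computation trees of all finite graphs.

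## 1 Introduction

Many inference problems ask for the marginals of a density

$$\pi(x)\ \propto\ \prod_{i\in V}\psi_i(x_i)\prod_{e=\{i,j\}\in E}\varphi_e(a_ex_i+a'_ex_j),\tag{1}$$

where $G=(V,E)$ is a finite multigraph without loops and all $\psi_i,\varphi_e$ are log-concave. Ranking from comparisons has this form, as do anisotropic total variation priors and pairwise hinge-loss Markov random fields (Bach et al., 2017). If all factors are indicators of intervals, then $\pi$ is uniform on a polytope. BP has been applied to polytopes arising from partial orders (Cantwell and Moore, 2022) and, with larger factors, from metabolic networks (Braunstein et al., 2008). We ask whether log-concavity alone makes BP converge on (1).

**Weak coupling.** Tatikonda and Jordan (2002) related convergence of BP to uniqueness of the Gibbs measure on the computation tree, and derived guarantees for weak interactions. Koehler (2019) used monotonicity to treat ferromagnetic Ising models of any strength from a particular initialization. Those models can have several fixed points.

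**Convex potentials.** Gaussian BP converges on walk-summable models (Malioutov et al., 2006). For twice differentiable objectives, min-sum converges under scaled diagonal dominance (Moallemi and Van Roy, 2010; Zhang and Fu, 2019). Lacker and Zhang (2023) prove uniqueness of the sum-product fixed point on a regular tree when the unary curvature dominates the variation of the pairwise curvature.

**Hard constraints.** The closest result is due to Gamarnik and Ramanan (2019). They consider $x_i\in[0,1]$ with weights $\lambda^{x_i}$ and constraints $x_i+x_j\le1$, and prove uniqueness on regular trees by analyzing a Hamiltonian system. Gamarnik and Smedira (2023) treat general bounded-degree graphs after restricting the range of the variables. We know of no convergence theorem for arbitrary two-variable inequalities, or even for order polytopes.

**Difficulties in the analysis.** Smoothing the factors and adding a small quadratic term gives estimates that degenerate when these modifications are removed. Two examples in Section 7 show that this reflects real obstacles. Hard constraints can carry boundary information to any depth, and min-sum can stop at a wrong answer when the potentials are nonsmooth.

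## 2 Contributions

We analyze (1) on bounded domains without assuming continuity, strict log-concavity, weak coupling or any sign pattern. Table 1 compares the results with earlier work.

⋄ **Uniqueness.** BP has exactly one log-concave fixed point (Theorem 1).

⋄ **Convergence on every model.** BP converges to this fixed point when started at any strictly feasible point, and more generally from any admissible interior initialization (Theorem 2).

⋄ **Absence of phase transitions.** If there is no frozen cycle, which is a combinatorial condition on the constraints, the computation tree forgets all boundary conditions (Theorem 3).

**Table 1.** Guarantees for continuous models.

| Reference | Graph | Hard constraints | Main condition |
|---|---|---|---|
| Malioutov et al. (2006) | any | no | Gaussian, walk-summable |
| Moallemi and Van Roy (2010), min-sum | any | no | scaled diagonal dominance |
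| Lacker and Zhang (2023), uniqueness | regular tree | no | dominant unary curvature |
| Gamarnik and Ramanan (2019) | regular tree | $x_i+x_j\le1$ | weights $\lambda^{x_i}$ |
| This paper | any | any two-variable inequalities | form (1), bounded support |

The first three rows concern unbounded variables, so they are not special cases of our results.

## 3 Description of the Algorithm

From now on $e=(i\to j)$ denotes a directed edge, $\bar e$ its reversal, and $\psi_e(x_i,x_j)$ its factor. Parallel edges are separate factors. BP stores a probability measure $\nu_e$ for the variable $x_i$, called a *cavity*. It defines messages, updated cavities and beliefs by

$$M_e(y)=\int\psi_e(x,y)\,\nu_e(dx),\qquad (U\nu)_{e'}\propto\psi_j\prod_{e\text{ into }j,\ e\ne\bar e'}M_e,\qquad b_j\propto\psi_j\prod_{e\text{ into }j}M_e,\tag{2}$$

where $e'$ leaves $j$. We write $M_e[\nu]$ when the cavities need to be specified.

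Synchronous BP iterates $U$. In a *totally asynchronous* schedule, updates may use outdated cavities. Every cavity must be updated infinitely often, and the time stamps of the values used must tend to infinity. A run is *admissible* if all its normalizing constants are positive.

By a *fixed point* we mean a family of log-concave densities with $U\nu=\nu$ and normalizable beliefs.

## 4 Assumptions and Notation

**Assumption 1.** The functions $\psi_i,\varphi_e:\mathbb R\to[0,\infty)$ are log-concave and upper semicontinuous, and $a_ea'_e\ne0$. The support of $\pi$ is bounded and has nonempty interior.

We restrict each $\psi_i$ to the range of $x_i$ over the support of $\pi$, which does not change $\pi$, and rescale that range to $[0,1]$. *All results concern BP on this normalized model.*

A point $z\in(0,1)^V$ is *strictly feasible* if all factors are positive near $z$. A run is admissible whenever $z_i$ belongs to the support of every initial cavity leaving $i$, for every $i$. Indeed, all messages then stay positive near $z$. Examples are $\nu_e=\delta_{z_i}$ and the uniform distribution on $[\eta,1-\eta]$ for small $\eta$.

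**Definition 1 (Frozen cycle).** For $s,s'\in\{0,1\}$, write $(i,s)\Rightarrow(j,s')$ if, for some edge between $i$ and $j$, the closed support of its factor together with $x_i=s$ and $x_j\in[0,1]$ forces $x_j=s'$. A frozen cycle is a directed cycle of this relation.

For nonzero functions $p,q\ge0$ on $(0,1)$, the *likelihood ratio order* $p\preceq q$ means that $p(y)q(x)\le p(x)q(y)$ for all $x<y$. The *computation tree* is the tree of non-backtracking walks from a root vertex, with factors copied from $G$.

## 5 Comparison via Linear Tilts

We first remove the signs. Call a model *attractive* if each $\psi_i$ is positive on $(0,1)$, a strictly feasible point exists, and each edge satisfies two conditions. First, $\psi_e(x,y)=\varphi_e(ax-a'y)$ with $a,a'>0$. Second, its open support $\{\alpha_e(x)<y<\beta_e(x)\}$ satisfies

$$\alpha_e(s)\le s\le\beta_e(s)\quad\text{for }s\in[0,1].\tag{3}$$

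By cutting off $\varphi_e$ far outside the relevant range, we may assume that $\alpha_e<\beta_e$ are finite. They are increasing affine maps with equal slopes, and $\alpha_{\bar e}=\beta_e^{-1}$.

**Proposition 1.** Every normalized model has a double cover that is attractive after the variables in one sheet are reflected by $x\mapsto1-x$.

In the rest of this section the model is attractive. For $t\in(-1,1)$, define *model $t$* by

$$I^t=\big(\max(0,t),\ \min(1,1+t)\big),\qquad \psi_i^t(x)=\psi_i(x)\,e^{tx}\,\mathbf 1_{I^t}(x),$$

with unchanged edge factors. Increasing $t$ pushes all variables upward. The first lemma shows that the fixed points can follow this motion without a jump.

**Lemma 1 (Continuous family).** There are fixed points $\nu^t$ of the models $t\in(-1,1)$, positive on $I^t$, such that $\nu^t_e\preceq\nu^s_e$ for $t<s$, and

$$(\log\nu^s_e)'\to(\log\nu^t_e)'\quad\text{in }L^1_{\rm loc}(I^t)\text{ as }s\to t.$$

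The proof transfers the question to large finite covers of $G$. There a jump would give near-equality in the Prékopa–Leindler inequality. The transport proof of that inequality (Knothe, 1957) then forces certain conditional laws to be nearly translates of each other, and the bounded range rules out a nonzero translation.

The second lemma turns an approximate comparison into a strict one.

**Lemma 2 (Comparison).** Let $\lambda$ be a fixed point of model $0$ and let $\tau\in(0,1)$. There is $\delta>0$ with the following property. Suppose that $\nu$ is a fixed point of a model $t\in[\tau,1)$, and that

$$S=\{x\in(t,1):(\log(\nu_e/\lambda_e))'(x)<0\text{ for some }e\}$$

has Lebesgue measure at most $\delta$. Then $(\log(\nu_e/\lambda_e))'\ge t$ almost everywhere on $(t,1)$ for every $e$.

Together the lemmas let us lower $t$ from $1$ to $0$ while $\nu^t$ stays above any given fixed point. This follows Serrin's sweeping principle for elliptic equations (see Sattinger, 1972).

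## 6 Convergence Analysis

### 6.1 General Models

**Theorem 1.** Under Assumption 1, BP has exactly one fixed point $\nu^*$. Its cavities and its beliefs $b_i^*$ are positive on $(0,1)$.

**Theorem 2.** Let Assumption 1 hold, and let the initial cavities be probability measures supported in $[\eta,1-\eta]$ for some $\eta>0$. In every admissible totally asynchronous run, $\nu_e\to\nu_e^*$ and $b_i\to b_i^*$ in total variation.

**Corollary 1.** Let $P$ be a full-dimensional bounded polytope with at most two variables per inequality. Then BP for the uniform distribution on $P$ converges from every interior point of $P$, and the limit depends on neither the point nor the schedule.

### 6.2 Models without Frozen Cycles

**Theorem 3.** Suppose that Assumption 1 holds and there is no frozen cycle. Then Theorem 2 holds for arbitrary initial probability measures on $[0,1]$. Moreover, the root marginal of the depth-$k$ computation tree at $i$ converges to $b_i^*$ in total variation. This convergence is uniform over all boundary values for which the conditional law is normalizable.

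**Corollary 2.** Theorem 3 applies to the following models, with arbitrary log-concave unary weights that are positive on $(0,1)$:

1. The constraints $x_i\le x_j$ along the arcs of any directed acyclic graph.
2. The constraints $x_i+x_j\le1$ on any graph.
3. Any model (1) whose edge factors are everywhere positive.

## 7 Examples

**Frozen cycles prevent uniform convergence.** Take $x_2\le2x_1$, $x_3\le2x_2$ and $x_1\le2x_3$ on $[0,1]^3$, and start at $(\eta,\eta,\eta)$. After $k$ synchronous rounds, the beliefs are supported in $[0,2^{k+1}\eta]$. BP converges for each $\eta\in(0,1)$ by Theorem 2, but the uniform conclusion of Theorem 3 fails.

**Min-sum can fail on the same class.** On the complete graph with four vertices, take the energies $f(x)=\frac12(x-\frac12)^2$ on $[0,1]$ and $|x-y|$ on edges. For any $z\in(0,1)$,

$$\min_x\{|x-y|+f(x)+2|x-z|\}=|y-z|+f(z).$$

Hence the messages $|\cdot-z|$ are fixed under min-sum. They return the estimate $z$, although the minimizer is $\frac12$.

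## 8 Conclusion

For bounded models of the form (1), log-concavity is enough for BP to have a unique log-concave fixed point and to reach it from the interior. Our argument uses compactness and gives no convergence rate. Rates, unbounded variables and factors in three or more variables are not addressed here.

# Appendix

## A Basic Facts

**(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). The mean of a log-concave density lies in the interior of its support.

**(F2)** Suppose that log-concave densities converge weakly to a law with a density. Then the limit is log-concave, and convergence holds in total variation and almost everywhere (Cule and Samworth, 2010). By concavity, it is locally uniform in the interior of the limiting support.

**(F3)** The order $\preceq$ is transitive, is preserved by nonzero products, and implies stochastic order for probability densities. For an attractive edge, log-concavity of $\varphi_e$ gives

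$$\psi_e(x,y')\psi_e(x',y)\le\psi_e(x,y)\psi_e(x',y')\quad\text{for }x\le x',\ y\le y'.$$

By the composition formula (Karlin, 1968), $p\preceq q$ implies $M_e[p]\preceq M_e[q]$. The same holds for two measures if the support of the first lies below that of the second. In particular, $U$ preserves $\preceq$.

**(F4)** Let $F$ have a Lipschitz gradient on a box. The equation $dZ=-\nabla F(Z)\,dr+\sqrt2\,dW$, with normal reflection at the boundary, has a unique strong solution (Tanaka, 1979). The density proportional to $e^{-F}$ is invariant.

**(F5)** The graph $G$ has finite covers of arbitrarily large girth whose label-preserving automorphisms act transitively on each fiber. We call these covers *symmetric*.

Here is the standard construction (cf. Biggs, 1988). Consider words of length at most $K$ in the undirected edges, with no two equal consecutive letters. Let the involution $s_e$ exchange $w$ and $we$ whenever both are such words, and fix all other words. Let $\Gamma$ be the group generated by these involutions. On $V\times\Gamma$, join $(i,g)$ to $(j,gs_e)$ for each edge $e=\{i,j\}$. The product along a nonempty non-backtracking walk of length at most $K$ moves the empty word, so the girth exceeds $K$. Left multiplication gives the automorphisms.

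## B Proof of Proposition 1

Introduce variables $x_{i,+}$ and $x_{i,-}$, representing copies of $x_i$ and $1-x_i$. Join equal signs when $a_ea'_e<0$ and opposite signs otherwise. Each lifted factor has the required form, and strictly feasible points lift.

By normalization, each closed edge support, intersected with $[0,1]^2$, projects onto $[0,1]$ in both coordinates. Hence $\alpha_e(0)\le0\le\beta_e(0)$ and $\alpha_e(1)\le1\le\beta_e(1)$. Since the maps are affine, (3) follows. ∎

Runs, fixed points and computation trees lift to this cover. If the cover has a unique fixed point, that point is invariant under exchanging the sheets and reflecting, so it descends to $G$. Frozen cycles of the cover project to frozen cycles of $G$. It therefore suffices to treat attractive models, and we do so from now on. Let $n$ be the number of vertices and $\Delta\ge1$ the maximum degree.

The class of attractive models is closed under reflecting all variables. Model $t$ is also attractive after rescaling $I^t$. If $z$ is strictly feasible for model $0$, then $t\mathbf 1+(1-t)z$ is strictly feasible for $t\ge0$, and $(1+t)z$ is for $t<0$.

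## C Structure of Fixed Points

A fixed point $\nu$ has pair beliefs $b_e(x,y)\propto\nu_e(x)\psi_e(x,y)\nu_{\bar e}(y)$, whose marginals are $b_i$ and $b_j$. It also defines a Markov chain $X$ on the computation tree. The root $o$ has its belief as its law, and the transition density along $e$ is proportional to $\psi_e(x,\cdot)\nu_{\bar e}$. Given the values at depth $k$, the interior has the Gibbs density, which is proportional to the product of its factors.

**Lemma 3.** Every fixed point has the following properties.

(a) All cavities and messages are positive on $(0,1)$.

(b) Let $(X_i,X_j)\sim b_e$. If $\beta_e(0)>0$, then $\sup_x\mathbb P(X_j<s\mid X_i=x)\to0$ as $s\downarrow0$. If $\alpha_e(1)<1$, then $\sup_x\mathbb P(X_j>1-s\mid X_i=x)\to0$. The latter condition holds for at least one of $e,\bar e$.

(c) For every $\eta>0$ there are $k$ and $c>0$ such that, with probability at least $1-\eta$,
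$$\mathbb P(X_o>1-\eta\mid\text{values at depth }k)\ge c.$$

*Proof.* Let $z$ be strictly feasible. Since $\alpha_e(0)\le0$ and $\alpha_e(z_i)<z_j$, there is $\rho\in(0,1)$ such that

$$\alpha_e(sz_i)\le\rho sz_j\quad\text{for all }e\text{ and }s\in[0,1].\tag{4}$$

(a) Take $z$ to be the vector of belief means. By (F1) applied to the pair beliefs, $z$ is strictly feasible and all cavities are positive near $z$.

Suppose that all cavities are positive on the intervals $(sz_i,z_i]$. Then $M_e$ is positive on $(\alpha_e(sz_i),\beta_e(z_i))$, which contains $(\rho sz_j,z_j]$. By (2), all cavities are positive on these larger intervals. Iterating gives positivity on $(0,z_i]$. Reflection gives it on $[z_i,1)$.

(b) If $\beta_e(0)>0$, then $\psi_e(0,\cdot)\nu_{\bar e}$ has positive integral. By (F3), its normalization lies stochastically below every transition law. It has no atom at $0$, which proves the first claim. The second follows by reflection. Finally, $\alpha_e(1)=1$ implies $\beta_e(1)>1$, and so $\alpha_{\bar e}(1)<1$.

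(c) By (3), moving $z$ toward $\mathbf 1$ preserves strict feasibility, so we may assume that all $z_i>1-\eta$. Define a configuration on the tree by $y_o=z_o$ and $y_v=\max(0,\alpha_e(y_u))$, where $e$ leads from the parent $u$ to the child $v$. It satisfies all closed constraints. By (4), $y_v\le\rho^{|v|}$, where $|v|$ is the depth.

If $X_u\ge y_u$, then $X_v\ge y_v$. Thus $X_v<y_v$ implies the same inequality along the entire path from the root. At large depth, $y_v>0$ is possible only if $\alpha_e(0)=0$, and then $\beta_e(0)>0$. By (b), there is therefore $k_0$ such that

$$\mathbb P(X_v<y_v\mid X_u)\le\frac1{2\Delta}\quad\text{for }|v|>k_0.$$

A union bound shows that $X\ge y$ at every vertex of depth $k$, except with probability $\Delta^k(2\Delta)^{k_0-k}$. Choose $k$ to make this less than $\eta/2$.

Outside the exceptional event, the coordinatewise maximum $X\vee y$ satisfies the closed constraints, agrees with $X$ at depth $k$, and has root value above $1-\eta$. Almost surely $X$ satisfies the constraints strictly. Points of the segment from $X$ to $X\vee y$ that are close to its far end show that the conditional probability in (c) is positive. A sufficiently small $c$ completes the proof. ∎

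## D Smoothed Models

Scale the factors to have maximum $1$. Replace each convex function $g=-\log\varphi_e$ or $g=-\log\psi_i$ by its Moreau envelope

$$g^\varepsilon(r)=\min_{r'}\{g(r')+(r-r')^2/(2\varepsilon)\},\qquad 0<\varepsilon\le1,$$

and add $\varepsilon x_i^2$ at each vertex. The resulting energies are nonnegative and converge pointwise to the original ones. They have Lipschitz gradients, and the total energy is $2\varepsilon$-strongly convex. The smoothed model $t$ retains the tilt and the restriction to $I^t$.

Start its BP iteration at the upper endpoint of $I^t$. By (F3), the iterates decrease in $\preceq$. Their logarithms are uniformly Lipschitz on $I^t$, so they converge to a fixed point $\nu^{\varepsilon,t}$. Again by (F3), $\nu^{\varepsilon,t}\preceq\nu^{\varepsilon,s}$ for $t<s$.

Let $H$ be a symmetric cover with $N$ vertices, and let $F$ be its smoothed energy without the tilt. Write $\pi^{\varepsilon,t}_H$ for the law of the smoothed model $t$ on $H$, and put

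$$p(r,u)=\frac1N\log\int_{(I^r)^N}e^{-F(x)+u\sum_vx_v}\,dx,\qquad |r|,|u|<1.$$

The function $p$ is $1$-Lipschitz in $u$. It is concave in $r$ by (F1), because $\{(r,x):x\in I^r\}$ is convex. We have $p\le1$. Integrating over a small cube around a lifted strictly feasible point gives a lower bound for each $r$ that is independent of $\varepsilon$ and $H$. Concavity now yields

$$p\text{ is bounded and Lipschitz on compact sets, uniformly in }\varepsilon\text{ and }H.\tag{5}$$

**Lemma 4.** Fix $\varepsilon$ and $t$. As the girth of $H$ tends to infinity, the marginal of $\pi_H^{\varepsilon,t}$ on a ball of fixed radius converges in total variation to the law of the chain of $\nu^{\varepsilon,t}$ on that ball.

*Proof.* We couple the dynamics (F4) through common Brownian motions, in the manner of Funaki and Spohn (1997). Reflection never increases the positive or negative part of a coordinate difference between two solutions.

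The drift at a vertex is nondecreasing in the neighboring coordinates. Gronwall's inequality, applied to positive parts of differences, therefore shows that the dynamics preserves the coordinatewise order. Let $Z^+$ and $Z^-$ start at the top and bottom corners of the box on $H$. Strong convexity gives $\|Z^+(R)-Z^-(R)\|^2\le Ne^{-4\varepsilon R}$. By symmetry, every vertex $v$ satisfies

$$\mathbb E|Z_v^+(R)-Z_v^-(R)|\le\sqrt n\,e^{-2\varepsilon R}.$$

Assume that the girth exceeds $2k+1$. Take any law on a radius-$k$ ball whose interior is Gibbs given the boundary. Run the dynamics from this law with the boundary held fixed, obtaining a stationary process $X$. Let $Z$ be the dynamics on $H$, started from any extension of $X(0)$. Then $Z^-\le Z\le Z^+$. For a constant $L$ independent of $H$, interior vertices satisfy

$$|X_v(R)-Z_v(R)|\le L\int_0^R\max_{u:\,\mathrm{dist}(u,v)\le1}|X_u(r)-Z_u(r)|\,dr.$$

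All differences are at most $1$. Iterating bounds the left side by $(LR)^{k-|v|}/(k-|v|)!$.

Both laws in the lemma are Gibbs given the boundary. They can therefore be coupled so that the expected difference at each $v$ is at most

$$\sqrt n\,e^{-2\varepsilon R}+2(LR)^{k-|v|}/(k-|v|)!.$$

Let $k\to\infty$ and then $R\to\infty$. This proves weak convergence, and (F2) gives convergence in total variation. ∎

**Lemma 5.** Fix $t$. Every sequence $\varepsilon\to0$ has a subsequence along which $\nu^{\varepsilon,t}$ converges in $L^1$ to a fixed point of model $t$. The corresponding chains converge in total variation on every finite ball.

*Proof.* Let $h$ denote differential entropy. By (5),

$$0\ge h(\pi_H^{\varepsilon,t})\ge-CN+\mathbb EF.$$

The $N/n$ lifts of an edge $e$ are disjoint and have a common marginal law. Every other coordinate has entropy at most $0$. By subadditivity, this common law has entropy at least $-Cn$. Its expected edge energy is at most $Cn$. By Lemma 4 and upper semicontinuity of entropy, both bounds hold for the pair belief $b_e^\varepsilon$.

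Pass to a subsequence along which all pair beliefs converge weakly. By the entropy bound, the limits have densities. By the energy bound, they are supported in the closed edge supports. Their means form a strictly feasible point $m$, by (F1). By (F2), $b_e^\varepsilon$ converges uniformly to a positive function near $(m_i,m_j)$. The same is true of $\psi_e^\varepsilon$.

Rescale the cavities so that $\nu_e^{\varepsilon,t}(m_i)=1$. The product formula for $b_e^\varepsilon$ shows that their logarithms are uniformly bounded near $m_i$. By concavity, they are uniformly bounded above on $I^t$. The cavities are unimodal, so Helly's theorem gives a pointwise convergent subsequence. The limits are log-concave and positive near $m$.

Dominated convergence now applies to (2) and to the product densities of the chains. All limiting normalizing constants are positive, because the integrands are positive near $m$. ∎

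## E Proof of Lemma 1

By Lemma 5 and a diagonal argument, choose one sequence $\varepsilon\to0$ that gives limits $\nu^t$ for all rational $t$. For each irrational $t$, define $\nu^t$ along a further subsequence. It is correctly ordered with respect to every rational member of the family, so the whole family is ordered. Positivity follows from Lemma 3(a).

Let $m_i(t)$ be the mean of the belief $b_i^t$. We prove that $m_i$ is right-continuous. Left-continuity follows by reflection. Fix $t$, take a rational $s>t$ close to $t$, and work along the subsequence chosen for $t$.

**Step 1: the transport is nearly a translation.** Fix any ordering of the vertices of $H$. Let $T$ be the Knothe map from $\pi_H^{\varepsilon,t}$ to $\pi_H^{\varepsilon,s}$, which matches the successive conditional laws by increasing maps. The densities are positive and $C^1$ on their boxes, so $T$ is a triangular $C^1$ map.

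The map $x\mapsto(x+T(x))/2$ is injective and takes values in $(I^r)^N$, where $r=(s+t)/2$. Change variables by this map in the integral defining $p(r,t)$. Convexity of $F$ and the Jacobian equation of $T$ give

$$e^{Np(r,t)}\ \ge\ e^{\frac N2[p(t,t)+p(s,s)-(s-t)]}\ \mathbb E\prod_v\frac{1+\partial_vT_v}{2\sqrt{\partial_vT_v}},$$

where the expectation is under $\pi_H^{\varepsilon,t}$. Jensen's inequality and (5) imply

$$\sum_v\mathbb E\log\frac{1+\partial_vT_v}{2\sqrt{\partial_vT_v}}\le CN(s-t).\tag{6}$$

Every summand is nonnegative.

**Step 2: conditional laws reach the upper endpoint.** Fix $\eta\in(0,\frac14)$ and let $u_t=\sup I^t$. Apply Lemma 3(c) to $\nu^t$ with a root labeled $i$. Transfer the conclusion to $H$ using the total variation convergence in Lemmas 4 and 5.

We obtain $k$ and $c\in(0,\eta]$, independent of $s$, with the following property for all small $\varepsilon$ and all sufficiently large girths. For every vertex $v$ over $i$, with probability at least $1-2\eta$,

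$$\mathbb P(X_v>u_t-\eta\mid\text{coordinates at distance at least }k)\ge2c.$$

If we condition on only a subset of those coordinates, Markov's inequality shows that the conditional probability is at least $c$ with probability at least $1-4\eta$.

Choose greedily at least $N/(n(\Delta+1)^k)$ vertices over $i$ with mutual distances greater than $k$. Put them first in the ordering. By (6), one of them, say $v$, has a summand at most $C'(s-t)$, where $C'=Cn(\Delta+1)^k$.

**Step 3: the translation is small.** Condition on the coordinates preceding $v$. Let $Q_0$ and $Q_1$ be the quantile functions of $X_v$ and $T_v(X)$. Both conditional laws are log-concave. Set

$$D=\int_0^1\log\frac{Q_0'+Q_1'}{2\sqrt{Q_0'Q_1'}}\ \ge\ \frac12\int_0^1\left(\frac{Q_1'-Q_0'}{Q_1'+Q_0'}\right)^2.$$

Then $\mathbb ED\le C'(s-t)$.

For a log-concave density $q$ on an interval of length at most $1$, with quantile function $Q$, the function $1/Q'=q\circ Q$ is concave and has supremum at least $1$. Thus $Q'\le1/c$ on $[c,1-c]$. By Cauchy–Schwarz,

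$$\int_c^{1-c}|Q_1'-Q_0'|\le\frac2c\sqrt{2D}.$$

On the event from Step 2, we have $Q_0(1-c)\ge u_t-\eta$, whereas $Q_1(1-c)\le u_t+s-t$. On this event, therefore,

$$\int_0^1(Q_1-Q_0)\le\eta+(s-t)+2c+\frac2c\sqrt{2D}.$$

Off the event, the integral is at most $1$. Take expectations, send the girth to infinity, and then let $\varepsilon\to0$. This gives

$$0\le m_i(s)-m_i(t)\le7\eta+(s-t)+\frac2c\sqrt{2C'(s-t)}.$$

Let $s\downarrow t$ and then $\eta\downarrow0$. Since $m_i$ is monotone, it is right-continuous.

**Step 4: convergence of derivatives.** The beliefs are stochastically ordered and have continuous means, so they are weakly continuous in $t$. By (F2), $\log(b_j^s/b_j^t)\to0$ locally uniformly on $I^t$. On a compact subinterval, for $s$ close to $t$,

$$\log\frac{b_j^s}{b_j^t}=\text{const}+(s-t)x+\sum_{e\text{ into }j}\log\frac{M_e[\nu^s]}{M_e[\nu^t]}.$$

All terms on the right are monotone in the same direction. The total variation of each term therefore tends to zero. The claim for cavities follows from (2). ∎

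## F Proof of Lemma 2

All beliefs and expectations in this proof refer to $\lambda$. For $e=(i\to j)$, define

$$(P_eg)(y)=\mathbb E[g(X_i)\mid X_j=y]=\frac{M_e[\lambda_eg](y)}{M_e[\lambda](y)}.$$

By (F3), $P_e$ preserves nondecreasing functions.

**Step 1: two operator bounds.** For small $\gamma>0$, choose $\theta_i>\tau$ so that each tail $R_i=(\theta_i,1)$ has mass exactly $\gamma$ under $b_i$. If $g$ is supported on $R_i$ and $g'$ on $R_j$, Cauchy–Schwarz gives

$$\mathbb E[g(X_i)g'(X_j)]\le\sup_x\mathbb P(X_j\in R_j\mid X_i=x)^{1/2}\,\|g\|_{L^2(b_i)}\|g'\|_{L^2(b_j)}.$$

The same bound holds with $i$ and $j$ exchanged. By Lemma 3(b), we can fix $\gamma$ so small that

$$\|\mathbf 1_{R_j}P_e(\mathbf 1_{R_i}g)\|_{L^2(b_j)}\le\kappa\|g\|_{L^2(b_i)},\qquad\kappa=\frac1{16\Delta^2}.\tag{7}$$

The function $\varphi_e$ has bounded variation and $\lambda_e$ is bounded. Hence $M_e[\lambda_eg]$ is Lipschitz with a constant proportional to $\|g\|_\infty$. Also, $M_e[\lambda]$ is bounded away from zero on $[\tau,\theta_j]$. Consequently,

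$$P_eg\text{ is }C\|g\|_\infty\text{-Lipschitz on }[\tau,\theta_j].\tag{8}$$

Here and below, $C$ does not depend on $t$, $\nu$ or $\delta$.

**Step 2: measuring the failure of the order.** Let $W_e=0$ on $(0,t]$. For $x>t$, put

$$W_e(x)=\int_t^x\big[(\log(\lambda_e/\nu_e))'\big]_+.$$

Define

$$\omega_e=1-e^{-W_e},\qquad A=\max_e\omega_e(\theta_i),\qquad B=\max_e\|\omega_e\mathbf 1_{R_i}\|_{L^2(b_i)},$$

where $i$ is the source of $e$. Each $W_e$ is finite on $(0,1)$, since $(\log\nu_e)'$ is bounded below near $t$.

We claim that $A\le C\delta$ for small $\delta$. If $t\ge\theta_i$, then $\omega_e(\theta_i)=0$. Otherwise $(\theta_i,(1+\theta_i)/2)$ contains a point of differentiability outside $S$. At that point $(\log\nu_e)'\ge(\log\lambda_e)'\ge-C$. By concavity, $(\log\nu_e)'\ge-C$ on $(t,\theta_i]$. The integrand defining $W_e(\theta_i)$ is thus bounded and supported in $S$, which proves the claim.

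By construction, $\lambda_e(1-\omega_e)\preceq\nu_e$. Hence (F3) gives $M_e[\lambda](1-P_e\omega_e)\preceq M_e[\nu]$. The function $\Omega_e=-\log(1-P_e\omega_e)$ is nonnegative and nondecreasing. For $e'$ leaving $j$, the two fixed point equations imply, almost everywhere on $(t,1)$,

$$(\log(\nu_{e'}/\lambda_{e'}))'\ge t-\sum_e\Omega_e',\qquad W_{e'}'\le\mathbf 1_S\sum_e\Omega_e'.\tag{9}$$

The sums range over the edges into $j$ other than $\bar e'$.

**Step 3: the tails.** Integrating (9) gives $W_{e'}\le\sum_e\Omega_e$, so $\omega_{e'}\le\sum_eP_e\omega_e$. Since $\omega_e\le A+\omega_e\mathbf 1_{R_i}$, inequality (7) yields $B\le\Delta(A\sqrt\gamma+\kappa B)$. Therefore

$$B\le2\Delta A\sqrt\gamma.\tag{10}$$

**Step 4: the bulk.** Split $\omega_e=\min(\omega_e,A)+r_e$. The remainder $r_e$ is nondecreasing, supported on $R_i$, and at most $\omega_e$. Since $P_er_e$ is nondecreasing and $b_j(R_j)=\gamma$, inequalities (7) and (10) give

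$$(P_er_e)(\theta_j)\le\frac{\kappa B}{\sqrt\gamma}\le\frac A{8\Delta}.$$

For small $\delta$ we thus have $P_e\omega_e\le2A\le\frac12$ on $[\tau,\theta_j]$, and so $\Omega_e'\le2(P_e\omega_e)'$ there. Integrate (9) up to $\theta_j$. Use (8) for the first part of $\omega_e$ and the last display for the second. This gives

$$A\le2\Delta\left(C\delta A+\frac A{8\Delta}\right)=\left(2\Delta C\delta+\frac14\right)A.$$

For small $\delta$ this forces $A=0$, and then $B=0$ by (10). All $\omega_e$ and $\Omega_e$ vanish, and the first inequality in (9) is the claim. ∎

## G Proofs of the Theorems

### G.1 Proof of Theorem 1

Lemma 1 provides a fixed point $\nu^0$. Let $\lambda$ be any fixed point. Let $\mathcal T$ be the set of $t\in(0,1)$ such that $\lambda_e\preceq\nu_e^t$ for all $e$.

For $t$ close to $1$, the whole interval $(t,1)$ has small measure, so $t\in\mathcal T$ by Lemma 2 with $\tau=\frac12$. By Lemma 1, $\mathcal T$ is closed in $(0,1)$.

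It is also open. If $t\in\mathcal T$, then Lemma 2 gives $(\log(\nu_e^t/\lambda_e))'\ge t$. By Lemma 1, the measure of the set $S$ associated with $\nu^s$ tends to zero as $s\to t$. Lemma 2 with $\tau=t/2$ shows that $s\in\mathcal T$ for all $s$ near $t$.

Thus $\mathcal T=(0,1)$. Letting $t\downarrow0$ gives $\lambda\preceq\nu^0$, and reflection gives $\nu^0\preceq\lambda$. Hence $\lambda=\nu^0=:\nu^*$. Positivity is Lemma 3(a). ∎

### G.2 Proof of Theorem 2 and Corollary 1

We first show that, for any family $\bar\nu$ of log-concave densities,

$$\nu^*\preceq\bar\nu\ \text{ and }\ U\bar\nu\preceq\bar\nu\quad\Longrightarrow\quad U^k\bar\nu\to\nu^*.\tag{11}$$

The iterates decrease in $\preceq$ and stay above $\nu^*$. They are positive on a common interval $(1-\eta',1)$. Rescale them to equal $1$ at a fixed point of this interval. At each $x$, their values are then monotone in $k$ and lie between the correspondingly rescaled values of $\nu^*$ and $\bar\nu$.

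By dominated convergence, the normalized iterates converge in $L^1$ to log-concave densities above $\nu^*$. The limiting messages are positive on a left neighborhood of $1$, so the limit of (2) is normalizable and the limit is a fixed point. Theorem 1 proves (11). The reflected statement also holds.

Now take $t=1-\eta$. Since $\psi_i\preceq\psi_i^t$, we have $U\nu^t\preceq\nu^t$. Similarly, $\nu^{-t}\preceq U\nu^{-t}$. The initial cavities are supported between the supports of $\nu^{-t}$ and $\nu^t$, so (F3) bounds their messages between $M_e[\nu^{-t}]$ and $M_e[\nu^t]$.

We use the usual induction for asynchronous monotone iterations (Bertsekas, 1983). Suppose that, after some time, all cavities lie between $U^k\nu^{-t}$ and $U^k\nu^t$. Eventually only such cavities are read. Once every edge has been updated again, the same statement holds with $k+1$. The beliefs satisfy the corresponding bounds.

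By (11) and (F2), both bounding sequences converge weakly and locally uniformly to the same positive density. For a density between them, the likelihood ratio bounds control the ratios of its values on each compact subinterval of $(0,1)$. The stochastic bounds control the mass of that subinterval. It therefore converges locally uniformly, and in total variation by Scheffé's lemma.

Corollary 1 is the case of indicator factors. ∎

### G.3 Proof of Theorem 3 and Corollary 2

Adjoin a largest element $\top$ to the order, representing a point mass at $1$. Define its message along $e$ to be $\psi_e(1,\cdot)$ if $\alpha_e(1)<1$, and $\top$ otherwise. A product containing $\top$ equals $\top$. By (F3), the extended update is monotone.

Start every cavity at $\top$. The iterates decrease and stay above $\nu^*$. Every function that occurs is positive on a left neighborhood of $1$, so its normalization is well defined.

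A cavity equals $\top$ after $k$ rounds only if it is preceded by a walk of $k$ edges with $\alpha_e(1)=1$. Each such edge gives an implication $(i,1)\Rightarrow(j,1)$. Without frozen cycles, this is impossible for $k\ge n$. From that round on, (11) applies. The reflected iteration from the bottom converges to $\nu^*$ as well.

These two sequences bound every admissible run, as in Section G.2. By induction from the leaves, they also bound the messages on a computation tree with arbitrary normalizable boundary values. The bounds do not depend on those values, which proves the uniform statement.

For Corollary 2, all three models are already normalized. In the first, an arc $i\to j$ gives only $(i,1)\Rightarrow(j,1)$ and $(j,0)\Rightarrow(i,0)$, and these relations are acyclic. In the second, every implication has the form $(i,1)\Rightarrow(j,0)$. In the third, there are no implications. ∎
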